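\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Operator Splitting and the Complexity of Convex-nonconvex Regularized Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex-nonconvex (CNC) regularization spends a fraction $\gamma$ of the curvature of the data fidelity term on a nonconvex penalty, so that bias is reduced while the objective stays convex. CNC problems are solved as saddle point problems, for which general theory gives the rate $O(1/N)$, whereas the Lasso is solved at the rate $O(1/N^2)$. We determine the first-order complexity of CNC regularization. A new single-loop splitting method attains objective error $O(1/((1-\gamma)N)^2)$ at the iteration cost of forward-backward splitting, without strong convexity and for general smooth losses. For every $\gamma\in[1/2,1]$ we prove a matching lower bound, which holds for the generalized minimax concave penalty and for all randomized algorithms based on matrix-vector products.
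\end{abstract}

\section{Introduction}

Convex penalties such as the $\ell_1$-norm shrink large coefficients, and nonconvex penalties create spurious local minima. Convex-nonconvex (CNC) regularization is designed to avoid both defects. In the formulation of Selesnick \cite{selesnick}, one solves
\begin{equation}\label{eq:cnc}
\min_{x\in\Real^p}\ h(x)=\frac12\|y-Ax\|^2+\lambda\rho(x)-\lambda\min_{v\in\Real^p}\Big\{\rho(v)+\frac12\|B(x-v)\|^2\Big\},
\end{equation}
where $\rho$ is convex and
\begin{equation}\label{eq:gamma}
\lambda B^\top B\preceq\gamma A^\top A,\qquad 0<\gamma\le1 .
\end{equation}
Condition \eqref{eq:gamma} makes $h$ convex, and a larger $\gamma$ permits a more concave penalty. We call \eqref{eq:cnc} a generalized minimax concave (GMC) problem when $\rho=\|\cdot\|_1$ and $B=\sqrt{\gamma/\lambda}\,A$. Other choices of $\rho$ give models for images, low-rank matrices and grouped variables \cite{lanza,liu}.

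Convexity alone does not say how much \eqref{eq:cnc} costs to solve. Its convex counterpart is solved at the rate $O(1/N^2)$ by accelerated proximal gradient methods \cite{nesterov,fista}. In \eqref{eq:cnc}, a single gradient of the smooth part of $h$ already requires solving a problem of that convex type. Existing algorithms therefore use inner loops \cite{zhang} or work on a saddle point problem in $(x,v)$ \cite{selesnick,liu,abe,yata}. For saddle point problems without strong convexity, the gap \cite{nemirovski04,cp} and the residual norm \cite{yoon} can be reduced at the rate $O(1/N)$, and this cannot be improved in general \cite{ouyang,yoon}.

Heng, Liu and Chi \cite{heng} took up the question of how to accelerate CNC solvers. They applied the safeguarded Anderson acceleration (AA) of \cite{fu} to four splitting methods, proved global convergence without a rate, and observed roughly two- to seven-fold speed-ups. Their work leaves open how much acceleration is possible.

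We answer this question. Let $R$ bound the distance from the starting point to a saddle point. For $\gamma\in[1/2,1)$ and small $\varepsilon/(\|A\|R)^2$, the worst-case number of products with $A$ and $A^\top$ needed to minimize $h$ within $\varepsilon$ is
\begin{equation}\label{eq:main}
\Theta\left(\frac{1}{1-\gamma}\cdot\frac{\|A\|R}{\sqrt\varepsilon}\right),
\end{equation}
with absolute constants. The second factor is the familiar complexity of convex regularization. The first is the price of the nonconvex penalty. In detail, our contributions are as follows.
\begin{enumerate}
\item We give a single-loop splitting method that achieves \eqref{eq:main} for every $\gamma<1$ and whose iterates converge (Theorem~\ref{thm:upper}). To our knowledge, this is the first $O(1/N^2)$ objective guarantee for \eqref{eq:cnc} with a general $A$. It covers every $B$ satisfying \eqref{eq:gamma}, as well as nonquadratic losses and smoothing kernels.
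\item We prove that the method is optimal jointly in $N$ and $\gamma\in[1/2,1]$, for the objective value, the fitted values and the restricted gap (Theorem~\ref{thm:lower}). The hard instances are GMC problems. At $\gamma=1$, where $h$ is still convex, no algorithm has a dimension-free objective rate in terms of $\|A\|$ and $R$.
\item We show that the regularized AA scheme of \cite{heng} has worst-case error $\Omega(1/N)$, whatever its memory size and safeguard (Proposition~\ref{prop:aa}).
\end{enumerate}

\begin{remark}
Our method borrows Tseng's correction step \cite{tseng}, the reuse of past forward evaluations \cite{malitsky}, and the evaluation of gradients at running averages from the gradient extrapolation method of Lan and Zhou \cite{lan}. The new ingredient is a reflected average, at which the concave part of the penalty is evaluated. Lee, Ryu and Yun \cite{lee} also evaluate two parts of an operator at different points. They assume strong monotonicity and accelerate only the dependence on the gradient part.
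\end{remark}

\begin{remark}
Accelerated primal-dual methods \cite{cp,bot} need one strongly monotone operator and its resolvent. For least squares with $B$ proportional to $A$, one can produce such an operator by dualizing in the data space. This is the closest route through existing tools that we know, and it inspired our method. We have not seen it applied to CNC, and the required resolvent is not explicit for a general $B$ or loss.
\end{remark}

\begin{remark}
Splitting methods for Poisson data and for the partially smoothed difference-of-convex (pSDC) model \cite{zhang} are listed as future work in \cite{heng}. Yata, Kume and Yamada \cite{yata} have since given a convergent single-loop method for smooth losses. Theorem~\ref{thm:upper} gives the accelerated rate in both settings, provided the proximal maps of the nonsmooth terms are available.
\end{remark}

{\bf Organization.} Section~\ref{sec:setup} isolates the structure of CNC problems that we use. Section~\ref{sec:acc} presents the algorithm and the two main theorems. Section~\ref{sec:app} specializes them to several models, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

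\section{The Saddle Point Structure of CNC}\label{sec:setup}

\subsection{Concepts from Convex Analysis}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\cJ_{\cQ}=(I+\cQ)^{-1}$ for the resolvent of an operator $\cQ$. The Bregman distance of a differentiable convex function $f$ is
$$D_f(x',x)=f(x')-f(x)-\ip{\nabla f(x)}{x'-x}.$$
We call $f$ \emph{$L_f$-smooth} if $\nabla f$ is $L_f$-Lipschitz on the whole space. In that case \cite[Theorem 18.15]{bc},
\begin{equation}\label{eq:coco}
\|\nabla f(x')-\nabla f(x)\|^2\le2L_fD_f(x',x),\qquad D_f(x',x)\le\frac{L_f}{2}\|x'-x\|^2 .
\end{equation}

\subsection{CNC as a Structured Monotone Inclusion}

For $z=(x,v)\in\Real^p\times\Real^q$, let
\begin{equation}\label{eq:H}
H(x,v)=f(x)+r(x)-g(x,v)-s(v),\qquad h(x)=\sup_{v\in\dom s}H(x,v).
\end{equation}
Throughout, $r$ and $s$ are proper, closed and convex, $f$ is convex and $L_f$-smooth, and $g$ is jointly convex and $L_g$-smooth. We fix a positive $L\ge L_f+L_g$. The following assumption generalizes \eqref{eq:gamma}.

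\begin{assumption}\label{as:main}
There are $\gamma\in(0,1]$ and a seminorm $|\cdot|$ on $\Real^p$ such that
\begin{align}
D_f(x',x)&\ge\tfrac12|x'-x|^2&&\text{for all }x,x'\in\dom r,\label{eq:asf}\\
D_g\big((x',v),(x,v)\big)&\le\tfrac\gamma2|x'-x|^2&&\text{for all }x,x',v.\label{eq:asg}
\end{align}
\end{assumption}

The seminorm may vanish on a large subspace, and the algorithm never uses it.

\begin{proposition}\label{prop:models}
Assumption~\ref{as:main} holds in the following cases.
\begin{enumerate}
\item Problem \eqref{eq:cnc} under \eqref{eq:gamma}, with $f=\frac12\|y-Ax\|^2$, $g=\frac\lambda2\|B(x-v)\|^2$ and $r=s=\lambda\rho$. One may take $|x|=\|Ax\|$ and $L=3\|A\|^2$.
\item The pSDC form $g(x,v)=\phi(\Xi x-v)$, where $\Xi$ is a matrix and $\phi$ is convex and smooth, provided $\gamma f-g(\cdot,v)$ is convex on $\dom r$ for every $v\in\Real^q$.
\end{enumerate}
\end{proposition}

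Put $\Psi(z)=r(x)+s(v)$. For $x\in\Real^p$ and $w\in\Real^p\times\Real^q$, define
\begin{equation}\label{eq:G}
G(x,w)=\begin{bmatrix}\nabla f(x)-\nabla_xg(w)\\ \nabla_vg(w)\end{bmatrix},\qquad \cP z=G(x,z),\qquad \cQ=\partial\Psi .
\end{equation}
Under Assumption~\ref{as:main}, $f-g$ is convex-concave on $\dom r\times\Real^q$. Hence $\cP$ is monotone there, and it is $L$-Lipschitz. The saddle points of $H$ form the set $Z^*=\zer(\cP+\cQ)$. If $z^*=(x^*,v^*)\in Z^*$, then $x^*$ minimizes $h$, and the minimum is $h^*=H(z^*)$.

\section{Optimal Acceleration}\label{sec:acc}

\subsection{A Limit on Regularized Anderson Acceleration}

Let $F$ be the fixed-point map of forward-backward (FBS), forward-backward-forward (FBFS) or Douglas-Rachford (DRS) splitting for $\cP+\cQ$, with step size $\mu$. Let $b^k=z^k-F(z^k)$, and let the columns of $S_k$ and $Y_k$ be recent differences of the $z^j$ and the $b^j$, respectively. Depending on a safeguard, Algorithm~1 of \cite{heng} takes $z^{k+1}$ to be either $F(z^k)$ or
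\begin{equation}\label{eq:aa}
z^k-b^k-(S_k-Y_k)\big(Y_k^\top Y_k+\eta(\|S_k\|_{\rm F}^2+\|Y_k\|_{\rm F}^2)I\big)^\dagger Y_k^\top b^k .
\end{equation}
Its output is the $x$-part of $z^N$, or of $\cJ_{\mu\cP}z^N$ for DRS.

\begin{proposition}\label{prop:aa}
Let $\gamma\in(0,1]$, $\mu,\eta>0$, $N\ge1$ and $C_\eta=1+(2\eta)^{-1/2}$. There is a GMC problem with $p=2$, $\|A\|=1$ and a saddle point of norm $5/4$ on which this scheme, started at $0$ with any memory size and safeguard, outputs a point $x$ with
$$h(x)-h^*\ge\frac3{32}\min\Big\{1,\frac1{8C_\eta\mu(N+1)}\Big\}.$$
\end{proposition}

The reason is that \eqref{eq:aa} lengthens a step by a factor of at most $C_\eta$, which is about $8$ for the default $\eta=10^{-2}$ of \cite{heng}. Our method instead lets its step sizes grow without bound.

\subsection{Averaging and Reflection}

In convex minimization, growing steps are stable when the gradient is evaluated at a running average $\bar z$ of the iterates. The difference $z-\bar z$ is proportional to the increment of $\bar z$, so its inner product with the gradient telescopes. For $\cP$, the corresponding inner product is
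$$\ip{\nabla f}{x-\bar x}-\ip{\nabla_xg}{x-\bar x}+\ip{\nabla_vg}{v-\bar v}.$$
This would be an increment of $f+g$, were it not for the sign of the middle term.

We repair the sign by evaluating $g$ at a second average $\hat x$, which follows the reflection $2\bar x-x$ in place of $x$. Then $f(\bar x)+g(\hat x,\bar v)$ telescopes. The reflection leaves a cross term, and Assumption~\ref{as:main} absorbs it with a margin of $1-\sqrt\gamma$. This margin determines how fast the steps may grow. We set
\begin{equation}\label{eq:ak}
\delta=1-\sqrt\gamma,\qquad a_k=1+\frac{\delta k}5,
\end{equation}
and note that $\frac1{10}\big(1+(1-\gamma)k\big)\le a_k\le1+(1-\gamma)k$.

\subsection{Main Algorithm}

\begin{algorithm}[htbp]
\caption{Reflected Averaging Splitting (RAS)}\label{alg:ras}
\begin{algorithmic}[1]
\REQUIRE $z^{\rm in}\in\dom r\times\Real^q$, constants $L$ and $\gamma$.
\STATE $z^0=(x^0,v^0)=\cJ_{\cQ/L}(z^{\rm in}-\cP z^{\rm in}/L)$.
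\STATE $u^0=\bar z^0=z^0$, \ $\hat x^0=x^0$, \ $G^0=\cP z^0$.
\FOR{$k=0,1,2,\dots$}
\STATE $\mu_k=a_k/L$.
\STATE $z^{k+1}=(x^{k+1},v^{k+1})=\cJ_{\mu_k\cQ}(u^k-\mu_kG^k)$.
\STATE $\bar z^{k+1}=(\bar x^{k+1},\bar v^{k+1})=(a_k\bar z^k+z^{k+1})/(a_k+1)$.
\STATE $\hat x^{k+1}=(a_k\hat x^k+2\bar x^{k+1}-x^{k+1})/(a_k+1)$.
\STATE $G^{k+1}=G\big(\bar x^{k+1},(\hat x^{k+1},\bar v^{k+1})\big)$.
\STATE $u^{k+1}=z^{k+1}-\mu_k(G^{k+1}-G^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Like FBS, Algorithm~\ref{alg:ras} evaluates $\nabla f$, $\nabla g$ and the proximal maps of $r$ and $s$ once per iteration. It needs neither a target accuracy nor a bound on the solution.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:main} holds, $z^*\in Z^*$ and $\|z^{\rm in}-z^*\|\le R$. Then for all $N\ge1$ the following hold.
\begin{enumerate}
\item The iterate $\bar x^N$ satisfies
$$\max\Big\{h(\bar x^N)-h^*,\ \tfrac12|\bar x^N-x^*|^2\Big\}\le\frac{2LR^2}{a_N^2}.$$
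\item The average $\tilde x^N=\sum_{k<N}a_k\bar x^{k+1}/\sum_{k<N}a_k$ satisfies
$$H(\tilde x^N,v)-h^*\le\frac{2L(5R^2+\|v-v^*\|^2)}{Na_N}\qquad\text{for all }v\in\dom s .$$
\item If $\gamma<1$, then $\bar z^k$ converges to a point of $Z^*$. Moreover, the nonnegative convex function
$$\Phi(z)=D_f(x,x^*)+D_g(z,z^*)+\Psi(z)-\Psi(z^*)+\ip{\cP z^*}{z-z^*}$$
does not depend on the choice of $z^*$, vanishes exactly on $Z^*$, and satisfies $\Phi(\bar z^N)\le148LR^2/a_N^2$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:restart}
Let $\gamma<1$, and suppose that $\Phi\ge\frac\sigma2\dist^2(\cdot,Z^*)$ on $\{\Phi\le148LR^2\}$ for some $\sigma>0$. By part 3, restarting from $\bar z^N$ once $a_N\ge35\sqrt{L/\sigma}$ halves the distance to $Z^*$. This gives linear convergence with square-root dependence on $L/\sigma$. Such a $\sigma$ exists for every GMC problem. Indeed, $\Phi$ is then convex and piecewise quadratic, and any such function with minimum $0$ satisfies $\dist(\cdot,\arg\min\Phi)\le C(\Phi+\sqrt\Phi)$ for some $C$ \cite{li}.
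\end{remark}

\subsection{A Matching Lower Bound}

An \emph{$N$-query algorithm} is given $y$, $\lambda$, $\gamma$ and the dimensions. It learns about $A$ through at most $N$ adaptively chosen products of $A$ or $A^\top$ with vectors, and then outputs a point $x^{\rm out}$. It may be randomized and may use unlimited computation and memory. In particular, the model includes FBS and FBFS with any form of AA.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\gamma\in[1/2,1]$, $N\ge1$ and $L,R>0$, there are $y$, $\lambda>0$ and a random matrix $A$ with $3\|A\|^2\le L$ such that, for every $N$-query algorithm, the following holds with probability at least $0.99$. The GMC problem has a saddle point $z^*$ with $\|z^*\|\le R$, and
$$\min\Big\{h(x^{\rm out})-h^*,\ \|A(x^{\rm out}-x^*)\|^2\Big\}\ge\frac{cLR^2}{a_N^2},\qquad
\sup_{\|v\|\le R}H(x^{\rm out},v)-h^*\ge\frac{cLR^2}{Na_N}.$$
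\end{theorem}

On a GMC problem, one iteration of Algorithm~\ref{alg:ras} uses four products. Parts 1 and 2 of Theorem~\ref{thm:upper} are therefore sharp up to absolute constants, and \eqref{eq:main} follows. For $\gamma<1/2$, part 1 gives $O(LR^2/N^2)$, which is already optimal for ordinary least squares \cite{nemirovski92}.

\begin{remark}
As usual for such bounds, the dimension grows with $N$. Randomized matrix-vector lower bounds for linear systems are known \cite{braverman,dem,shamir}, and we claim no novelty for hiding a vector behind a random orthogonal matrix (Lemma~\ref{lem:haar}). The new step is a GMC problem that amplifies the hidden vector by $1/(1-\gamma)$ while its saddle point stays bounded.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Sparse, Grouped and Low-rank Regression}

{\bf Problem Instance.} The models studied in \cite{heng} are instances of \eqref{eq:cnc} with $B=\sqrt{\gamma/\lambda}\,A$. The function $\rho$ is the $\ell_1$-norm, the $\ell_{2,1}$-norm, a weighted sum of the two, or the nuclear norm.

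{\bf Parameter Setting.} Take $L=(1+2\gamma)\|A\|^2$. Line 8 computes $d=\gamma A^\top A(\hat x-\bar v)$ and $G=(A^\top(A\bar x-y)-d,\,-d)$. Line 5 thresholds entries, groups or singular values. For the sparse group lasso it thresholds entries and then groups \cite{simon}, so a third operator is not needed.

{\bf Convergence Speed.} For every fixed $\gamma<1$, the objective error and the squared error of the fitted values are $O(1/N^2)$, with no condition on $A$.

\subsection{Poisson Regression}

{\bf Problem Instance.} Let $A$ have nonnegative entries, and let $y_i\ge0$ and $b_i>0$. The loss is
$$f(x)=\sum_i\big[(Ax)_i-y_i\log((Ax)_i+b_i)\big],\qquad x\in[0,U]^p.$$
As in \cite{yata}, continue each summand quadratically for $(Ax)_i<0$, which makes $f$ smooth. Take $s=\lambda\|\cdot\|_1$ and $g=\frac\lambda2\|B(x-v)\|^2$, and let $r$ be $s$ plus the indicator function of the box.

{\bf Parameter Setting.} Let $\Lambda$ be diagonal with $\Lambda_{ii}=y_i/(b_i+U\sum_jA_{ij})^2$, so that $\nabla^2f\succeq A^\top\Lambda A$ on the box. Choose $B$ with $\lambda B^\top B\preceq\gamma A^\top\Lambda A$.

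{\bf Convergence Speed.} Assumption~\ref{as:main} holds with $|x|=\|\Lambda^{1/2}Ax\|$, so the rate is again $O(1/N^2)$ for $\gamma<1$.

\section{Discussion}\label{sec:disc}

CNC regularization keeps the optimal convergence order of convex regularization for every $\gamma<1$, and it multiplies the worst-case work by a factor of order $1/(1-\gamma)$. The choice of $\gamma$ is thus a trade-off between bias and computation. The upper bound uses only Assumption~\ref{as:main}, so it also identifies a class of saddle point problems, neither strongly convex nor strongly concave, that escapes the $1/N$ barrier.

Several questions remain. Our results concern the worst case. We have not optimized the constants or run experiments, and AA may well be faster on easy instances. We also assume exact proximal maps. For total variation and other linearly composed penalties \cite{abe}, it would be useful to know the optimal numbers of products with $A$ and with the analysis operator separately. Finally, we do not claim that the dependence on $\gamma$ in Remark~\ref{rem:restart} is optimal.

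\appendix

\subsection{Proof of Proposition~\ref{prop:models}}

\begin{proof}
In case 1, put $d=x'-x$. The left sides of \eqref{eq:asf} and \eqref{eq:asg} are $\frac12\|Ad\|^2$ and $\frac\lambda2\|Bd\|^2$. Also $L_f=\|A\|^2$ and $L_g=2\lambda\|B\|^2\le2\gamma\|A\|^2$.

In case 2, let $\phi_\epsilon$ be the mollification of $\phi$ at scale $\epsilon$, and define
$$\gamma|d|^2=\sup_{\epsilon>0,\ w\in\Real^q}\ip{\nabla^2\phi_\epsilon(w)\Xi d}{\Xi d}.$$
Then $|\cdot|$ is a finite-valued supremum of seminorms, hence a seminorm. Taylor's formula gives \eqref{eq:asg} for $\phi_\epsilon$, and letting $\epsilon\to0$ gives it for $\phi$.

Averaging the hypothesis over $v$ shows that $\gamma f-\phi_\epsilon(\Xi\,\cdot-v)$ is convex on $\dom r$ for all $v$ and $\epsilon$. Let $x,x+d\in\dom r$ and $\varphi(t)=f(x+td)$. At every $t\in(0,1)$ where $\varphi''$ exists,
$$\gamma\varphi''(t)\ge\ip{\nabla^2\phi_\epsilon(\Xi(x+td)-v)\Xi d}{\Xi d}.$$
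Taking the supremum over $v$ and $\epsilon$ gives $\varphi''(t)\ge|d|^2$. Since $\varphi'$ is Lipschitz, integrating twice gives \eqref{eq:asf}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first center the problem. The algorithm commutes with translations, so we may assume $z^*=0$. Replace $f$, $g$ and $\Psi$ by
$$D_f(\cdot,0),\qquad D_g(\cdot,0),\qquad \Psi-\Psi(0)+\ip{\cP0}{\cdot}.$$
This moves the constant vector $\cP0$ from $G$ to $\cQ$ and subtracts $h^*$ from $H$. It changes neither the points generated by the algorithm nor any Bregman distance. Since $-\cP0\in\partial\Psi(0)$ before the change, we now have
\begin{equation}\label{eq:center}
f,g,r,s\ge0,\qquad f(0)=g(0)=r(0)=s(0)=0,\qquad h^*=0,\qquad h\le f+r .
\end{equation}
Also $\nabla f(0)=0$, $\nabla g(0)=0$ and $\Phi=f+g+\Psi$.

The next lemma controls the cross term created by the reflection.

\begin{lemma}\label{lem:cross}
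For all $w$ and $d$,
\begin{equation}\label{eq:young}
\ip{\nabla_xg(w)}{d}\le\min\{g(w),D_g(0,w)\}+\tfrac\gamma2|d|^2 .
\end{equation}
For $x\in\dom r$, the quantity $T(x,w,v)=\ip{\nabla f(x)}{x}+\ip{\nabla g(w)}{w-(2x,v)}$ satisfies
\begin{equation}\label{eq:T}
T(x,w,0)\ge\delta\big(f(x)+g(w)\big),\qquad T(x,w,v)\ge f(x)-g(x,v).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:asg} and convexity,
\begin{align*}
0&\le g(w-(d,0))\le g(w)-\ip{\nabla_xg(w)}d+\tfrac\gamma2|d|^2,\\
\tfrac\gamma2|d|^2&\ge g(d,0)\ge g(w)+\ip{\nabla g(w)}{(d,0)-w}=\ip{\nabla_xg(w)}d-D_g(0,w).
\end{align*}
This proves \eqref{eq:young}.

We have $\ip{\nabla g(w)}w=g(w)+D_g(0,w)$ and $\ip{\nabla f(x)}x=f(x)+D_f(0,x)$. By \eqref{eq:asf}, both $f(x)$ and $D_f(0,x)$ are at least $\frac12|x|^2$. Hence \eqref{eq:young} with $d=x/\sqrt\gamma$ gives
$$2\ip{\nabla_xg(w)}x\le\sqrt\gamma\big(\ip{\nabla g(w)}w+\ip{\nabla f(x)}x\big).$$
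Thus $T(x,w,0)\ge\delta(\ip{\nabla f(x)}x+\ip{\nabla g(w)}w)\ge\delta(f(x)+g(w))$.

For the second bound in \eqref{eq:T}, add the three inequalities
\begin{gather*}
\ip{\nabla f(x)}x\ge f(x)+\tfrac12|x|^2,\qquad
\ip{\nabla g(w)}{w-(x,v)}\ge g(w)-g(x,v),\\
-\ip{\nabla_xg(w)}x\ge-g(w)-\tfrac\gamma2|x|^2 .\qedhere
\end{gather*}
\end{proof}

Write $w^k=(\hat x^k,\bar v^k)$ and
$$W_k=f(\bar x^k)+g(w^k)+\Psi(\bar z^k),\qquad V_k(z)=\frac L2\|u^k-z\|^2+a_k^2W_k .$$
These are finite, because $\bar z^k$ is a convex combination of points of $\dom\Psi$.

\begin{lemma}\label{lem:step}
For $z=(0,v)$ with $v\in\dom s$,
\begin{equation}\label{eq:step}
V_{k+1}(z)+a_k\big[T(\bar x^{k+1},w^{k+1},v)+\Psi(\bar z^{k+1})-s(v)\big]\le V_k(z)+\frac\delta2a_kW_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=D_f(\bar x^k,\bar x^{k+1})+D_g(w^k,w^{k+1})$. By \eqref{eq:coco}, the triangle inequality and the Cauchy-Schwarz inequality, $\|G^{k+1}-G^k\|^2\le2L\Delta$. Line 9 therefore gives $\frac L2\|u^{k+1}-z^{k+1}\|^2\le a_k^2\Delta$.

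By lines 5 and 9, $L(u^k-u^{k+1})=a_k(\xi+G^{k+1})$ for some $\xi\in\partial\Psi(z^{k+1})$. Consequently,
\begin{align}
a_k\ip{\xi+G^{k+1}}{z^{k+1}-z}
&=\frac L2\big(\|u^k-z\|^2-\|u^{k+1}-z\|^2+\|u^{k+1}-z^{k+1}\|^2-\|u^k-z^{k+1}\|^2\big)\notag\\
&\le\frac L2\big(\|u^k-z\|^2-\|u^{k+1}-z\|^2\big)+a_k^2\Delta .\label{eq:s1}
\end{align}
The subgradient inequality, line 6 and the convexity of $\Psi$ give
\begin{equation}\label{eq:s2}
\ip\xi{z^{k+1}-z}\ge\Psi(z^{k+1})-s(v)\ge\Psi(\bar z^{k+1})-s(v)+a_k\big[\Psi(\bar z^{k+1})-\Psi(\bar z^k)\big].
\end{equation}
Lines 6 and 7 can be rewritten as
\begin{align*}
x^{k+1}&=\bar x^{k+1}+a_k(\bar x^{k+1}-\bar x^k),\\
(-x^{k+1},\,v^{k+1}-v)&=w^{k+1}-(2\bar x^{k+1},v)+a_k(w^{k+1}-w^k).
\end{align*}
Take the inner product of the first identity with $\nabla f(\bar x^{k+1})$ and of the second with $\nabla g(w^{k+1})$, and add. This yields
\begin{equation}\label{eq:s3}
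\ip{G^{k+1}}{z^{k+1}-z}=T(\bar x^{k+1},w^{k+1},v)+a_k\big[f(\bar x^{k+1})-f(\bar x^k)+g(w^{k+1})-g(w^k)+\Delta\big].
\end{equation}
Insert \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:s1}. The terms $a_k^2\Delta$ cancel, and the remaining bracketed terms add up to $a_k^2(W_{k+1}-W_k)$. Finally, $W_{k+1}\ge0$ and $a_{k+1}^2-a_k^2=\frac\delta5(2a_k+\frac\delta5)\le\frac\delta2a_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Initialization.} Since $\cP$ is monotone and $L$-Lipschitz with $\cP0=0$, we have $\|Lz^{\rm in}-\cP z^{\rm in}\|\le\sqrt2LR$. Line 1 says that $Lz^{\rm in}-\cP z^{\rm in}-Lz^0\in\partial\Psi(z^0)$. Hence
$$\Psi(z^0)+L\|z^0\|^2\le\sqrt2LR\|z^0\| .$$
It follows that $\|z^0\|\le\sqrt2R$ and, by \eqref{eq:coco}, that $V_0(0)\le L\|z^0\|^2+\Psi(z^0)\le2LR^2$.

\emph{Part 1.} For $v=0$, the bracket in \eqref{eq:step} is at least $\delta W_{k+1}$ by \eqref{eq:T}. Thus $V_k(0)$ is nonincreasing, and
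\begin{equation}\label{eq:energy}
V_N(0)+\frac\delta2\sum_{k<N}a_kW_{k+1}\le2LR^2 .
\end{equation}
In particular, $W_N\le2LR^2/a_N^2$. Both $h(\bar x^N)$ and $\frac12|\bar x^N|^2$ are at most $W_N$, by \eqref{eq:center} and \eqref{eq:asf}.

\emph{Part 2.} For general $v$, the bracket is at least $H(\bar x^{k+1},v)$ by \eqref{eq:T}. Moreover,
$$V_0((0,v))\le V_0(0)+\sqrt2LR\|v\|+\tfrac L2\|v\|^2\le3LR^2+L\|v\|^2 .$$
Summing \eqref{eq:step} and using \eqref{eq:energy} gives $\sum_{k<N}a_kH(\bar x^{k+1},v)\le5LR^2+L\|v\|^2$. The claim follows, since $H(\cdot,v)$ is convex and $\sum_{k<N}a_k\ge Na_N/2$.

\emph{Part 3.} Let $\gamma<1$. If $\Phi(z')=0$, then $z'$ minimizes each of $f$, $g$ and $\Psi$, so $z'\in Z^*$. Conversely, let $z'=(x',v')\in Z^*$. The saddle inequalities at $z'$ and at $0$ give
$$0\le H(x',0)\le H(z')\le H(0,v')\le0 .$$
Since $g(x',0)\le\frac\gamma2|x'|^2\le\gamma f(x')$, the equality $H(x',0)=0$ forces $f(x')=r(x')=0$. Then $H(z')=0$ forces $g(z')=s(v')=0$. So $\Phi$ vanishes exactly on $Z^*$. As $f$, $g$, $\Psi$, $\nabla f$ and $\nabla g$ all vanish at $z'$, centering at $z'$ produces the same functions. Thus $\Phi$ and $W_k$ do not depend on $z^*$, and $V_k(z')$ is nonincreasing for every $z'\in Z^*$.

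To bound $\Phi(\bar z^k)$, put $E=2\sqrt LR$ and $m^k=(\hat x^k+\bar x^k)/2$. By \eqref{eq:energy}, $|\bar x^k|\le E/a_k$ for all $k\ge0$. By lines 6 and 7, $(a_k+1)m^{k+1}=a_km^k+\bar x^{k+1}$. Since $2a_{k+1}+1\le2(a_k+1)$, induction gives $|m^k|\le2E/a_k$. Hence $|\bar x^k-\hat x^k|\le6E/a_k$. By \eqref{eq:asg} and \eqref{eq:young}, $g(\bar z^k)\le2g(w^k)+|\bar x^k-\hat x^k|^2$. Therefore
$$\Phi(\bar z^k)\le2W_k+36E^2/a_k^2\le148LR^2/a_k^2 .$$

For convergence we compare the energies at two cluster points, as Jang and Ryu \cite{jang} do for Nesterov's method. Let $t_k=1/(a_k+1)$, so that $\sum t_k=\infty$, and let $d^k=z^k-u^k$. By \eqref{eq:coco}, $\|G^k\|^2\le2LW_k$, so $\|d^{k+1}\|^2\le4a_k^2(W_k+W_{k+1})/L$. Then \eqref{eq:energy} gives $\sum t_k\|d^{k+1}\|^2<\infty$.

Write $\bar z^k=\bar u^k+\bar d^k$, where the bars denote the averaging of line 6, started from $u^0$ and $d^0=0$. By convexity,
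$$\|\bar d^{k+1}\|^2\le(1-t_k)\|\bar d^k\|^2+t_k\|d^{k+1}\|^2,$$
so $\bar d^k\to0$. The sequence $u^k$ is bounded by \eqref{eq:energy}, and hence so is $\bar z^k$.

Let $z'$ and $z''$ be cluster points of $\bar z^k$. Both lie in $Z^*$, because $\Phi$ is closed and $\Phi(\bar z^k)\to0$. Therefore $V_k(z')-V_k(z'')$ converges, which means that $\ip{u^k}{z'-z''}$ converges. Averaging preserves limits, so $\ip{\bar z^k}{z'-z''}$ converges too. Passing to the two subsequences gives $\ip{z'}{z'-z''}=\ip{z''}{z'-z''}$, so $z'=z''$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Below, $e_i$ denotes a standard basis vector.

\begin{lemma}\label{lem:haar}
Fix integers $k>n\ge0$, and let $O$ be a Haar distributed $m\times m$ orthogonal matrix. Suppose that an algorithm makes $n$ products with $O$ or $O^\top$ and outputs a vector $o$ with $\|o\|\le1$. Then $\mathbb E|\ip o{O^ke_1}|\to0$ as $m\to\infty$, uniformly over algorithms.
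\end{lemma}

\begin{proof}
Condition on the algorithm's own randomness. After it stops, make $k$ more products, applying $O$ to $e_1,Oe_1,\dots,O^{k-1}e_1$. Put $\ell=n+k$ and let $m>\ell$.

We record the products as orthonormal vectors $\alpha_1,\dots,\alpha_\ell$ with images $\beta_i=O\alpha_i$. If product $i$ uses $O$, let $\alpha_i$ be the normalized component of the query orthogonal to $\alpha_1,\dots,\alpha_{i-1}$, and reveal $\beta_i$. If it uses $O^\top$, define $\beta_i$ in the same way from the earlier $\beta_j$, and reveal $\alpha_i$. When the component is zero, use any admissible unit vector, chosen by a fixed rule. The record determines the answers to the original queries.

By invariance of Haar measure, given the past, the $i$th revealed vector is uniform on the unit sphere of a subspace of dimension $m-i+1$. So each of the following inner products, which we call \emph{small}, has conditional mean square at most $1/(m-\ell)$:
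\begin{itemize}
\item $\ip{\beta_i}{\alpha_j}$ for $j\le i$, if product $i$ uses $O$;
\item $\ip{\beta_j}{\alpha_i}$ for $j\le i$, if product $i$ uses $O^\top$;
\item $\ip{\beta_i}o$, if $i>n$.
\end{itemize}
The matrix $\sum_i\beta_i\alpha_i^\top$ agrees with $O$ on $e_1,\dots,O^{k-1}e_1$. Hence
$$\ip o{O^ke_1}=\sum_{i_1,\dots,i_k}\ip{e_1}{\alpha_{i_1}}\ip{\beta_{i_1}}{\alpha_{i_2}}\cdots\ip{\beta_{i_{k-1}}}{\alpha_{i_k}}\ip{\beta_{i_k}}o .$$

Every term contains a small factor. If its largest index $i$ exceeds $n$, any factor containing $\beta_i$ is small. Otherwise some index repeats, because $k>n$, and the indices between the two occurrences form a cycle. Let $i$ be the largest index on this cycle. The term contains factors $\ip{\beta_j}{\alpha_i}$ and $\ip{\beta_i}{\alpha_{j'}}$ with $j,j'\le i$, and one of them is small.

All factors have modulus at most $1$, and there are at most $\ell(\ell+1)$ small inner products. Thus $\mathbb E|\ip o{O^ke_1}|\le\ell^k\sqrt{\ell(\ell+1)/(m-\ell)}$.
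\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $(A,y,\lambda)$ by $(c_1A,c_1c_2y,c_1^2c_2\lambda)$ multiplies saddle points by $c_2$ and values of $H$ by $c_1^2c_2^2$. It therefore suffices to treat $L=18$ and $R=56$.

\emph{Step 1: the instance.} Let $m\ge400$ be large, let $O$ be as in Lemma~\ref{lem:haar}, and set
$$\tau=1-\frac1{24N},\qquad\theta=\frac1{4+4(1-\gamma)N},\qquad\sigma=\frac\theta2\sqrt{1-\tau^2},$$
$$D=\frac12(I-\tau O)^\top,\qquad\omega=2\sigma\sum_{k\ge0}\tau^kO^ke_1 .$$
Then $\|D\|\le1$, $\|D^{-1}\|\le48N$ and $D^\top\omega=\sigma e_1$.

Put $K=(48N)^2m$, $\lambda=K^{-1/2}$ and $\epsilon=(m+1)^{-1/2}$. We write vectors of $\Real^{m+2}$ as triples in $\Real^m\times\Real\times\Real$. The matrix $A$ has three types of columns:
\begin{itemize}
\item[I.] the $2m$ vectors $\lambda e_{m+1}\pm(De_j,-\sigma1_{\{j=1\}},0)$, for $1\le j\le m$;
\item[II.] $K$ copies of $\lambda e_{m+1}$;
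\item[III.] $K$ copies of each vector $\lambda(\pm\frac12e_i+\epsilon e_{m+2})$, for $1\le i\le m+1$.
\end{itemize}
Their contributions to $AA^\top$ have norms at most $2m\lambda^2+2(1+\sigma^2)\le3$, $1$ and $2$, respectively. So $\|A\|^2\le6$. The response is
$$y=\big(0,\ 3,\ 10(1-\gamma)+1/\epsilon\big),$$
which does not depend on $O$. A product with $A$ or $A^\top$ can be computed from one product with $O^\top$ or $O$.

\emph{Step 2: the algorithm misses $\omega$.} Let $o\in\Real^m$ be the first block of $Ax^{\rm out}$. It is determined by $N+1$ products. By Lemma~\ref{lem:haar} with $n=0$, $\ip{O^je_1}{O^ke_1}\to0$ in mean for $j\ne k$. Dominated convergence then gives, in mean as $m\to\infty$,
$$\|\omega\|^2\to\theta^2,\qquad\Big\|2\sigma\sum_{k\le N+1}\tau^kO^ke_1\Big\|^2\to\theta^2(1-\tau^{2N+4})\le\frac{\theta^2}4 .$$
By the lemma with $n=N+1$, the rest of the series for $\omega$ has an inner product with $o/\|o\|$ that tends to $0$ in mean, uniformly over algorithms. Here $o/\|o\|$ is read as $0$ if $o=0$.

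We can thus fix $m$, independently of the algorithm, so that $0.9\theta\le\|\omega\|\le2\theta$ and $|\ip o\omega|\le0.6\theta\|o\|$ with probability at least $0.99$. On this event the distance from $\omega$ to the span of $o$ is at least $\sqrt{0.45}\,\theta$. Hence
\begin{equation}\label{eq:miss}
\|\omega\|\le2\theta\le\tfrac12,\qquad\|o-\omega\|\ge\theta/2 .
\end{equation}
The rest of the proof is deterministic and assumes \eqref{eq:miss}.

\emph{Step 3: two constructions.} The vector $2(\omega,4)\in\Real^{m+1}$ has Euclidean norm at most $8.1$, and so $\ell_1$-norm at most $8.1/\epsilon$. Take its positive and negative parts, and add one constant to all $2(m+1)$ entries so that they sum to $10/\epsilon$. This constant lies in $[0,5\epsilon]$. Call the resulting vectors $t^+$ and $t^-$. Let $x^*$ have coefficient $\lambda t_i^\pm$ on each copy of the corresponding type III column, and $0$ elsewhere. Since $K\lambda^2=1$,
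$$x^*\ge0,\qquad Ax^*=(\omega,4,10),\qquad\|x^*\|\le8.1+5\sqrt2\le16 .$$

Next, let $d\in\Real^m$ with $\|d\|\le1$, and put $\nu=D^{-1}d$. Give the type I columns with signs $+$ and $-$ the positive and negative parts of $\nu$ as coefficients. They contribute $(d,\lambda\|\nu\|_1-\sigma\nu_1,0)$. Here $\lambda\|\nu\|_1\le48N\lambda\sqrt m=1$ and $|\sigma\nu_1|=|\ip\omega d|\le\frac12$. Therefore
$$t_0=4-1/\gamma-\lambda\|\nu\|_1+\sigma\nu_1\in[0,4].$$
Give each type II column the coefficient $\lambda t_0$, and each type III column the coefficient $0$. This defines a vector $v(d)$ with
$$v(d)\ge0,\qquad Av(d)=(d,4-1/\gamma,0),\qquad\|v(d)\|\le4+48N\|d\| .$$

\emph{Step 4: the saddle point.} Let $d^*=-(1-\gamma)\omega/\gamma$ and $v^*=v(d^*)$. We have $\|d^*\|\le4(1-\gamma)\theta\le\min\{1/2,1/N\}$. So $\|v^*\|\le52$ and $\|(x^*,v^*)\|\le56$. Put
$$u=\gamma A(x^*-v^*)=(\omega,1,10\gamma),\qquad u'=y-Ax^*+u=(0,0,1/\epsilon).$$
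The inclusion $0\in(\cP+\cQ)(x^*,v^*)$ reads
$$A^\top u'\in\lambda\partial\|x^*\|_1,\qquad A^\top u\in\lambda\partial\|v^*\|_1 .$$
The entries of $A^\top u'$ equal $\lambda$ on type III and $0$ elsewhere. The entries of $A^\top u$ equal $\lambda$ on types I and II, because $D^\top\omega=\sigma e_1$. On type III they have modulus at most $\lambda(\frac12+10\epsilon)\le\lambda$. Hence $(x^*,v^*)$ is a saddle point. The same computation shows that $\lambda\|v(d)\|_1=\ip u{Av(d)}$ whenever $\|d\|\le1$.

\emph{Step 5: the error.} By \eqref{eq:miss}, $\|A(x^{\rm out}-x^*)\|^2\ge\theta^2/4$. For $0<t\le\theta/2$, let
$$d=d^*+t\,\frac{o-\omega}{\|o-\omega\|},\qquad\Delta=A(v(d)-v^*)=(d-d^*,0,0).$$
Then $\|d\|\le1$. Since $H(x^{\rm out},v^*)\ge h^*$,
\begin{align*}
H(x^{\rm out},v(d))-h^*&\ge H(x^{\rm out},v(d))-H(x^{\rm out},v^*)\\
&=-\ip u\Delta+\gamma\ip{A(x^{\rm out}-v^*)}\Delta-\tfrac\gamma2\|\Delta\|^2\\
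&=\gamma\ip{A(x^{\rm out}-x^*)}\Delta-\tfrac\gamma2\|\Delta\|^2
=\gamma t\big(\|o-\omega\|-t/2\big)\ge t\theta/8 .
\end{align*}
The choice $t=\theta/2$ gives $h(x^{\rm out})-h^*\ge\theta^2/16$. The choice $t=1/(12N)$ is admissible because $\gamma\ge1/2$. It gives $\|v(d)\|\le56$ and a gap of at least $\theta/(96N)$. Since $\theta\ge1/(40a_N)$, all three bounds follow.
\end{proof}

\subsection{A Slow Example for Regularized Anderson Acceleration}

\begin{proof}[Proof of Proposition~\ref{prop:aa}]
Let $\chi=\eta(\|S_k\|_{\rm F}^2+\|Y_k\|_{\rm F}^2)$. If $\chi>0$, then
$$\|(Y_k^\top Y_k+\chi I)^{-1}Y_k^\top\|\le\frac1{2\sqrt\chi},\qquad\|S_k-Y_k\|\le\sqrt{2\chi/\eta}.$$
If $\chi=0$, the last term of \eqref{eq:aa} vanishes. In all cases, $\|z^{k+1}-z^k\|\le C_\eta\|b^k\|$.

Let $\kappa=\min\{1,1/(8C_\eta\mu(N+1))\}$, and take $A=\operatorname{diag}(1,\sqrt\kappa)$, $y=(0,\sqrt\kappa)$ and $\lambda=\gamma\kappa/4$. Then $x^*=(0,1)$ and $v^*=(0,3/4)$ form a saddle point, and $h^*=\gamma\kappa/32$. All iterates stay in the plane $x_1=v_1=0$. On this plane, for $\|z\|\le1$,
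$$\|\cJ_{\mu\cP}z-z\|\le\mu\|\cP z\|\le3\mu\kappa .$$
The soft thresholding $\cJ_{\mu\cQ}$ moves any point of the plane by at most $\sqrt2\mu\lambda\le\mu\kappa$.

Let $\|z\|\le1/2$. The displacement $F(z)-z$ is the sum of one thresholding displacement and one further term. That term is $-\mu\cP z$ for FBS and $\cJ_{\mu\cP}z-z$ for DRS. For FBFS it is $-\mu\cP z'$, where $z'$ is the FBS image of $z$ and $\|z'\|\le\frac12+4\mu\kappa\le1$. So $\|F(z)-z\|\le4\mu\kappa$ in each case.

By induction, $\|z^k\|\le k/(2N+2)$ for $k\le N$, and then also $\|\cJ_{\mu\cP}z^N\|\le1/2$. The output therefore has $|x_2|\le1/2$. The GMC penalty is nonnegative, so $h(x)\ge\kappa/8$ and $h(x)-h^*\ge3\kappa/32$.
\end{proof}

\end{document}
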